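# Causality and Nested Hope in Synchronous and Asynchronous Byzantine Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuznets, Prosperi, Schmid, and Fruzsa gave a necessary condition on the communication in a run for an asynchronous agent to gain *hope*, the byzantine counterpart of knowledge, that an event has occurred. We strengthen their condition and extend it to hope nested to any depth and to synchronous agents with arbitrary upper bounds on message delays. Causal paths are replaced by trees, each branch of which avoids two hypothetical sets of faulty agents. The resulting structure, a *branching multipede*, is necessary under every protocol, provided the environment can withhold events individually and can add activations, faults, and deliveries on bounded channels. It is sufficient under the full-information protocol in runs that are fault-free or whose faulty agents send only ill-formed messages. It follows that, for these environments, no stronger necessary condition can be stated in terms of the pattern of communication, faults, and occurrences of the event. Without delay bounds, the structure can be detected in polynomial time for every fixed number of faults. With delay bounds, detection is coNP-complete already for one fault.

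## 1 Introduction

An agent can act on a precondition only if it knows that the precondition holds [11]. When several agents must act in a prescribed order, each must know that its predecessor has acted, so the required knowledge is nested [1]. To find the communication that coordination requires, one therefore looks for the communication that creates nested knowledge.

For correct agents the answer is known. In *asynchronous systems*, Chandy and Misra [3] showed that nested knowledge needs a message chain, in the sense of Lamport [9], that visits the agents in order. In *synchronous systems*, delay bounds let agents draw conclusions from the passage of time. Here Ben-Zvi and Moses [1, 2] showed that a structure called a *centipede* is necessary under every protocol and sufficient under the full-information protocol. For crash faults, information transfer by silence has been analyzed using silent choirs [6] and resilient message blocks [12].

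Much less is known when up to $f$ agents may be *byzantine* [13]. Kuznets, Prosperi, Schmid, and Fruzsa [7, 8] showed that knowledge of an event is then unattainable and replaced it with *hope*, that is, knowledge relative to one's own correctness. They proved that an asynchronous agent can hope for an event only if the event lies in its *reliable causal cone* [7, Thm. 13]. They also proved that some causal path from the event must survive whenever the faulty agents in the causal past are supplemented to a set of $f$ agents [7, Thm. 15]. They left open the gap between this condition and sufficient ones, as well as the extension to synchronous systems.

Schlögl, Schmid, and Kuznets [15] later added synchronous agents to the framework and showed that clocks do not restore knowledge of events. Schlögl and Schmid [14] gave a sufficient condition for asynchronous belief in terms of disjoint chains of reports. For the related task of reliable communication in dynamic networks, Maurer, Tixeuil, and Défago [10] had shown that the right criterion is a cut condition. To our knowledge, no byzantine counterpart of the centipede theorem was available.

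The difficulty is that nested hope of depth $k$ is refuted by a chain of $k$ alternative runs, each with its own faulty agents. In [7], a single alternative run is built by freezing the correct agents outside a cone. Synchronous agents cannot be frozen: they keep sending, and their messages must arrive. What a faulty agent should say in one run then depends on what it says as a correct agent in other runs, both earlier and later in the chain. We therefore build all the runs at once.

**Major contributions:** We define the *branching multipede*, a finite structure that depends only on who communicated with whom and when, where the event occurred, and when agents became faulty. The first three results hold for every $f$ and every depth, both for asynchronous agents and for synchronous agents with arbitrary delay bounds.

1. Nested hope requires a branching multipede under every protocol (Theorem 9). The environment must be *pliable*, a closure property given in Def. 2.
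2. Under the full-information protocol, a branching multipede yields nested hope whenever faulty agents send no well-formed messages, in particular in all fault-free runs (Theorem 11).
3. Hence no stronger condition on the same data is necessary in all pliable systems (Theorem 12).
4. At depth one we obtain a cut condition, a version of which holds under exactly the hypotheses of [7]. It implies both theorems quoted above and is strictly stronger for $f\ge2$ (Theorem 14).
5. Without delay bounds we obtain a byzantine Chandy–Misra theorem and a polynomial test for fixed $f$ (Theorem 15). For $f=0$ we recover the centipede. With delay bounds, the test is coNP-complete even for $f=1$ (Theorem 17).

Several ideas come from earlier work. Faulty agents that echo messages of another run are used in [7] and in the scenario arguments of Fischer, Lynch, and Merritt [5]; see [16] for a recent application of such covering arguments to synchronous tasks. The distinction between guaranteed and actual links, and the use of full information for a converse, are from [1, 2]. Quantifying over cuts follows [7, 10, 12]. The new ingredient is the tree structure, which records exactly which runs of a chain are forced to agree at each node.

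**Paper organization:** Sect. 2 recalls the framework and adds time bounds. Sect. 3 defines the trees, and Sect. 4 constructs chains of runs. The main theorems are in Sect. 5. Sect. 6 treats special cases and complexity, and Sect. 7 concludes.

## 2 Runs-and-Systems Framework with Time Bounds

We use the byzantine version [7, 8] of the runs-and-systems framework [4] and recall the features that our proofs need.

The agents are $\mathcal A=\{1,\dots,n\}$. *Round* $m$ takes place between times $m$ and $m+1$, and a *node* is an agent–time pair $(j,m)$. Agents perform *actions*, such as sending messages. The environment issues three kinds of *events* for an agent $j$:

- *correct events*, which include message receipts;
- the command $go(j)$, which *activates* the protocol of $j$;
- *fault events*.

Fault events include $\mathit{fail}(j)$, which has no visible effect, and *byzantine sends*, which emit an arbitrary message from $j$. Other fault events may corrupt the memory of $j$. The node $(j,m)$ is *correct* if $j$ has no fault event before round $m$.

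Each message has an identifier that encodes its sender, recipient, content, copy number, and round of sending. The recipient records only the sender and the content.

In round $m$ of a run $r$, the adversary picks a set $X\in P_\epsilon(m)$ of events and, for each $j$, a set $X_j\in P_j(r_j(m))$ of actions. Here $P_\epsilon$ and $P_j$ are the protocols of the environment and of $j$, each always offering at least one option, and $r_j(m)$ is the *local history* of $j$. All sets in $P_\epsilon(m)$ are *$m$-coherent*: an agent gets at most one scheduling command ($go$ or a faulty variant), no event is perceived both correctly and falsely, and byzantine sends carry identifiers of round $m$.

Two filters are then applied to $X$. The first deletes all fault events if they would bring the number of faulty agents above $f$. The second deletes correct receipts of messages that were not sent, correctly or otherwise, in a round $\le m$. The remaining events occur, and $j$ performs $X_j$ iff it is activated.

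A local history consists of an initial state and a list of entries. Suppose $j$ has no fault event in a round. If $j$ is activated or has a correct event, it appends one entry containing its actions and correct events in local form. Otherwise its history is unchanged. So that histories can be sent as messages, we take all sets of events and actions in a round to be finite. Theorem 14 does not use this convention.

**Definition 1.** We consider two timing models. In the *asynchronous* model, every finite sequence of rounds generated as above from an initial global state is *legal*, and we put $\delta(j,l)=\infty$ for all $j,l$.

In the *synchronous* model, bounds $\delta(j,l)\in\{1,2,\dots\}\cup\{\infty\}$ are given. A sequence of $t$ rounds generated as above is legal if it also satisfies the following.

- **(S1)** If $m<t$ and $(j,m+1)$ is correct, then $j$ is activated in round $m$.
- **(S2)** If $d=\delta(j,l)$, $m+d\le t$, and $(j,m+1)$ and $(l,m+d)$ are correct, then every message sent by $j$ to $l$ in round $m$ is received by time $m+d$.

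A *system* $R$ is a set of runs whose finite prefixes are exactly the legal sequences. A *point* is a pair $(r,t)$ with $r\in R$ and $t\in\mathbb N$.

The asynchronous systems are those given by the non-excluding agent-contexts of [7]. A channel is *bounded* if its bound is finite. Other channels may lose messages. Lock-step synchrony is the case $\delta\equiv1$.

**Definition 2.** A system is *pliable* if, whenever $X\in P_\epsilon(m)$, the set $P_\epsilon(m)$ also contains every $m$-coherent set made up of members of $X$, $go$ commands, $\mathit{fail}$ events, byzantine sends, and correct receipts on bounded channels.

Following [7], an agent $j$ is *correctable* if each $P_\epsilon(m)$ is closed under deleting all fault events of $j$. It is *delayable* if each $P_\epsilon(m)$ is closed under deleting all events of $j$. It is *gullible* if each $P_\epsilon(m)$ is closed under replacing all events of $j$ by fault events of $j$, whenever the result is coherent.

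The atom $\mathit{correct}_i$ holds at $(r,t)$ if $(i,t)$ is correct in $r$. The atom $\mathit{occ}(o)$, written $\overline{\mathit{occurred}}(o)$ in [7], holds if a correct event with local form $o$ occurred before time $t$. Except in Theorem 14, we assume that $o$ is not a message receipt.

The formula $K_i\varphi$ holds at $(r,t)$ if $\varphi$ holds at all points $(r',t')$ with $r'_i(t')=r_i(t)$. *Hope* is defined by
$$H_i\varphi:=\mathit{correct}_i\to K_i(\mathit{correct}_i\to\varphi).$$
We fix a sequence $\sigma=(i_1,\dots,i_k)$ of agents, with $k\ge1$ and repetitions allowed, and write $H_\sigma:=H_{i_1}\cdots H_{i_k}$. Unfolding the definitions gives the following.

**Lemma 3.** *The formula $H_\sigma\mathit{occ}(o)$ fails at $(r,t)$ iff there are points $(r^0,t_0)=(r,t),(r^1,t_1),\dots,(r^k,t_k)$ such that*

- *for $1\le h\le k$, agent $i_h$ is correct at both $(r^{h-1},t_{h-1})$ and $(r^h,t_h)$ and has the same history at these points;*
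- *$\mathit{occ}(o)$ fails at $(r^k,t_k)$.*

## 3 Reliable Syncausal Trees

We begin with the intuition. Consider a chain as in Lemma 3 in which agents send their whole histories. Let $F_a$ be the set of faulty agents of $r^a$ for $a\ge1$. Where must two runs of the chain agree?

By assumption, $r^{h-1}$ and $r^h$ agree on the final history of $i_h$. Agreement then spreads backward in time. If $r^a$ and $r^b$ agree at a node, they agree on the messages received there. Hence they agree at the sending node, provided the sender is correct in *both* runs. This reasoning needs a delivery that is certain to take place. A delay bound ensures one in every run, whereas an actual delivery in $r$ is useful only when one of the two runs is $r^0=r$. Finally, agreement at a node is transitive. The trees below record derivations by these rules.

**Definition 4.** Fix a point $(r,t)$ and consider only nodes with times $0,\dots,t$. There are three kinds of *links*:

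- *local links* $(j,m)\to(j,m+1)$;
- *bound links* $(j,m)\to(l,m+\delta(j,l))$, whether or not a message is sent;
- *message links* $(j,m)\to(l,m'+1)$, whenever in $r$ a message sent by $j$ in round $m$, correctly or not, is correctly received by $l$ in round $m'$.

Local and bound links are *guaranteed*. The *pattern* of $(r,t)$ is the triple $(L,W,T)$, where $L$ is the set of all links and
$$W:=\{(j,m+1)\mid m<t\text{ and }o\text{ occurs correctly to }j\text{ in round }m\},$$
$$T:=\{(j,m)\mid j\text{ has a fault event in some round}\le\min(m,t-1)\}.$$
Nodes in $W$ are *witness nodes*, and nodes in $T$ are *tainted*. A path of links, possibly of length zero, *avoids* $F\subseteq\mathcal A$ if none of its nodes belongs to an agent of $F$.

An untainted node is correct, and all earlier nodes of the same agent are untainted. If $(j,m)\notin T$ and $m<t$, then $j$ also behaves correctly in round $m$.

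**Definition 5.** Put $Z_h:=\{i_h,i_{h+1}\}$ for $h<k$ and $Z_k:=\{i_k\}$. A *fault sequence* consists of $F_0=\varnothing$ and sets $F_h\subseteq\mathcal A\setminus Z_h$ with $|F_h|\le f$ for $1\le h\le k$. For a node $v=(j,m)$, let
$$D_v:=\{a\in\{0,\dots,k\}\mid j\notin F_a\}.$$
For distinct $a,b\in D_v$, a *reliable $\{a,b\}$-tree rooted at $v$*, or simply an $\{a,b\}$-tree, is defined inductively as one of the following.

- A *foot*: the single node $v=(i_h,t)$, where $\{a,b\}=\{h-1,h\}$.
- A *step*: a link $v\to v'$ followed by an $\{a,b\}$-tree rooted at $v'$. The link must be guaranteed unless $0\in\{a,b\}$.
- A *fork*: an $\{a,c\}$-tree and a $\{c,b\}$-tree, both rooted at $v$, for some $c$.

Thus a branch labeled $\{a,b\}$ avoids $F_a\cup F_b$. In a fork, $c$ need not lie between $a$ and $b$. The actual faults of $r$ are recorded by $T$, not by $F_0$.

For $a,b\in D_v$, write $a\approx_v b$ if $a=b$ or there is an $\{a,b\}$-tree rooted at $v$.

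**Lemma 6.** *The relations $\approx_v$ form the least family of equivalence relations on the sets $D_v$ with the following properties.*

- **(R1)** *$h-1\approx_{(i_h,t)}h$ for $1\le h\le k$.*
- **(R2)** *If $u\to v$ is guaranteed, $a\approx_v b$, and $a,b\in D_u$, then $a\approx_u b$.*
- **(R3)** *If $u\to v$ is a message link, $0\approx_v a$, and $a\in D_u$, then $0\approx_u a$.*

*They can be computed from the pattern and the fault sequence in polynomial time.*

*Proof.* Forks give transitivity, feet give (R1), and steps give (R2) and (R3). By induction on trees, every family with these properties contains $\approx$.

Links go strictly forward in time, so the nodes can be processed in order of decreasing time. At each node, take the equivalence generated by the pairs required by (R1)–(R3). ∎

## 4 Run Modifications

We now construct a chain of runs with all the agreement prescribed by $\approx$. At each node, the runs in the class of $0$ copy $r$. The runs in any other class do as little as the timing model allows, and they do it together: a message that is due in one of them is delivered in all of them. In runs where its sender is faulty, the message is forged.

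**Lemma 7 (Simultaneous run construction).** *Let $(r,t)$ be a point of a pliable system $R$. Fix a fault sequence for which no $\{0,a\}$-tree, for any $a$, is rooted in $T$. Then there are runs $r^0=r,r^1,\dots,r^k\in R$ with the following properties.*

**(A)** *If $a\approx_{(j,m)}b$, then $j$ has the same events and actions in $r^a$ and $r^b$ in every round before $m$, and $r^a_j(m)=r^b_j(m)$. If $m<t$, its activation and actions in round $m$ also agree.*

**(B)** *For $a\ge1$, only agents of $F_a$ have fault events in $r^a$ before time $t$.*

**(C)** *For $a\ge1$, if $o$ occurs correctly to $j$ in round $m<t$ of $r^a$, then $(j,m+1)\in W$ and $0\approx_{(j,m+1)}a$.*

*Proof.* The hypothesis says that
$$0\approx_v a\ \text{ and }\ a\ne0\quad\Longrightarrow\quad v\notin T.\tag{1}$$
Fix a choice $c_j(s)\in P_j(s)$ for every agent $j$ and history $s$. All runs start in the initial global state of $r$. Throughout, messages are considered together with their identifiers.

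*Correct agents.* For $m=0,\dots,t-1$, we define round $m$ for all $a\ge1$ and all $j\notin F_a$. First we define the activation and actions, in all runs.

- If $0\approx_{(j,m)}a$, they are those of $j$ in round $m$ of $r$.
- Otherwise, in the asynchronous model, $j$ is not activated. In the synchronous model, $j$ is activated and performs $c_j(r^a_j(m))$.

Next we define the correct events. Let $v=(j,m+1)$.

- If $0\approx_v a$, they are the correct events of $j$ in round $m$ of $r$.
- Otherwise, they are the receipts of all due messages that $j$ has not yet received in $r^a$. A message from $l$ to $j$ is *due* if $\delta(l,j)<\infty$ and, for some $b\approx_v a$ with $l\notin F_b$, agent $l$ sent it in round $m+1-\delta(l,j)$ of $r^b$.

The last clause refers only to actions in rounds $\le m$, which are already defined. Agent $j$ has no other events, and its history is updated as usual.

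*Faulty agents.* The definition so far does not refer to the behavior of $F_a$ in $r^a$, so we can supply that behavior afterwards. In round $p<t$ of $r^a$, an agent $l\in F_a$ gets $\mathit{fail}(l)$. It also gets a byzantine send of every message with sender $l$ and sending round $p$ that some agent outside $F_a$ receives in $r^a$ before time $t$. It has no other events and no actions.

Statements (B) and (C) hold by construction, since $o$ is not a receipt.

*Statement (A).* We use induction on $m$ and may assume $a\ne b$. For $m=0$ the histories agree.

For $m>0$, (R2) gives $a\approx_{(j,m-1)}b$. By induction, everything agrees up to and including the activation and actions of round $m-1$. Consider the remaining events of that round. If $0$ is in the class of $a$ and $b$ at $(j,m)$, then both runs have the correct events of $r$. By (1), $j$ has no fault event in that round of $r$, which covers the case where $a$ or $b$ is $0$. If $0$ is not in the class, the same messages are due in both runs and the same ones have already been received. In either case the events agree, and so do the histories at time $m$.

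In round $m$, either both runs follow $r$ or both apply the same rule to the same history. This proves (A).

It remains to show that the first $t$ rounds of each $r^a$, $a\ge1$, are legal.

*Every receipt has a matching send.* Suppose that in round $m$ of $r^a$, agent $j\notin F_a$ receives a message $M$ with sender $l$ and sending round $p$. Then $p\le m$. If $l\in F_a$, the send exists by construction. So let $l\notin F_a$, and put $u=(l,p)$ and $v=(j,m+1)$.

- If $0\approx_v a$, then $u\to v$ is a message link, and (R3) gives $0\approx_u a$. By (1), $M$ was sent in $r$ by a correct action. This action is copied in $r^a$.
- Otherwise, $u\to v$ is a bound link, and $M$ was sent in some $r^b$ with $b\approx_v a$ and $l\notin F_b$. By (R2), $a\approx_u b$. By (A), $M$ is also sent in $r^a$.

*The protocols are followed.* Copied actions are permitted because, by (A), the agent has the same history as in $r$. All other actions were chosen from the protocol.

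The events of round $m$ form an $m$-coherent set. Indeed, the only scheduling commands are $go$ commands, nothing is perceived falsely, and each byzantine send takes place in the round named by its identifier. Every event either belongs to the set chosen by the adversary in round $m$ of $r$ or is of a kind listed in Def. 2. By pliability, the set lies in $P_\epsilon(m)$.

The first filter deletes nothing because $|F_a|\le f$. The second deletes nothing because all receipts are matched.

*The timing conditions hold.* Only the synchronous model needs attention. For (S1), let $j\notin F_a$. If its activation in round $m$ is copied from $r$, then $(j,m)\notin T$ by (1), so $j$ is activated by (S1) for $r$. Otherwise it is activated by definition.

For (S2), let $l,j\notin F_a$, and let $l$ send $M$ to $j$ in round $p$ of $r^a$. Suppose $d=\delta(l,j)$ satisfies $p+d\le t$, and put $u=(l,p)$ and $v=(j,p+d)$.

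- If $0\not\approx_v a$, then $M$ is due in round $p+d-1$, so it is received by time $p+d$.
- If $0\approx_v a$, then $0\approx_u a$ by (R2), so $M$ is also sent in $r$. Both nodes are untainted by (1). Thus (S2) for $r$ shows that $M$ is received in $r$ by time $p+d$. By (A), the same holds in $r^a$.

The constructed prefixes are therefore legal, and they extend to runs of $R$. ∎

## 5 Preconditions for Actions: Branching Multipedes

Nested hope is a precondition for a byzantine version of the ordered response problem of [1]. Suppose that whenever a correct $i_k$ has acted, $o$ has occurred. Suppose also that, for $h<k$, whenever a correct $i_h$ has acted, $i_{h+1}$ has acted or is faulty. The history of a correct agent shows whether it has acted. By downward induction on $h$, the formula $H_{i_h}\cdots H_{i_k}\mathit{occ}(o)$ therefore holds whenever $i_h$ has acted or is faulty.

We now identify the structure that this precondition requires.

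**Definition 8 (Branching multipede).** A *certificate* for a fault sequence is either a $\{0,k\}$-tree rooted in $W$ or a $\{0,a\}$-tree, for some $a$, rooted in $T$. A pattern *contains a branching multipede for $\sigma$* if every fault sequence has a certificate.

A certificate of the first kind can carry the occurrence of $o$ from $r$ to the last run of a chain. One of the second kind can expose a fault of an agent that $F_a$ declares correct. Unlike the multipede of [7, Def. 14], this definition does not quantify over runs.

**Theorem 9 (Necessity).** *Let $R$ be a pliable system, asynchronous or synchronous, with arbitrary agent protocols. If $H_\sigma\mathit{occ}(o)$ holds at $(r,t)$, then the pattern of $(r,t)$ contains a branching multipede for $\sigma$.*

*Proof.* Suppose some fault sequence has no certificate. Let $r^0,\dots,r^k$ be the runs given by Lemma 7.

The node $(i_1,t)$ is a $\{0,1\}$-tree, so it is untainted and hence correct in $r^0$. Together with (B), this shows that each $i_h$ is correct at $(r^{h-1},t)$ and at $(r^h,t)$. By (R1) and (A), it has the same history at these two points.

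No $\{0,k\}$-tree is rooted in $W$, so by (C), $\mathit{occ}(o)$ fails at $(r^k,t)$. By Lemma 3, $H_\sigma\mathit{occ}(o)$ fails at $(r,t)$. ∎

A converse needs assumptions, because a protocol may ignore $o$ and a faulty agent may conceal its faults.

**Definition 10.** In a *full-information system*, the possible message contents include all local histories and a further symbol $\bot$. Whenever an agent is activated, its protocol sends its current history to every agent.

A point $(r,t)$ of such a system is *overt* if, for every $(j,m)\in T$ with $m<t$, no message sent by $j$ in round $m$ has a history as its content.

Fault-free points are overt, as are points where agents send nothing from their first faulty round on. Overtness restricts only the actual point. In the other runs of the system, faulty agents may lie arbitrarily.

**Theorem 11 (Sufficiency).** *Let $(r,t)$ be an overt point of a full-information system, asynchronous or synchronous. If its pattern contains a branching multipede for $\sigma$, then $H_\sigma\mathit{occ}(o)$ holds at $(r,t)$.*

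*Proof.* Suppose the formula fails, and take points $(r^a,t_a)$ as in Lemma 3. Let $F_0=\varnothing$, and for $a\ge1$ let $F_a$ be the set of agents faulty at $(r^a,t_a)$. This is a fault sequence. We show that it has no certificate.

In the synchronous model, the history of a correct agent has one entry per round. Hence $t_a=t$ for all $a$ in that model.

For $v=(j,m)$, let $\lambda(v)$ be $m$ in the synchronous model and the number of entries of $r_j(m)$ in the asynchronous model. For $a\in D_v$, let $\mathrm{view}_a(v)$ be the history $r^a_j(t_a)$ cut off after its $\lambda(v)$ oldest entries, or the whole history if it has fewer. We make one exception: $\mathrm{view}_0(v):=\bot$ for $v\in T$.

Thus $\mathrm{view}_0(v)=r_j(m)$ for $v\notin T$. In the synchronous model, also $\mathrm{view}_a(v)=r^a_j(m)$ for $a\ge1$. We claim that
$$a\approx_v b\quad\Longrightarrow\quad\mathrm{view}_a(v)=\mathrm{view}_b(v).\tag{2}$$
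Equality of views is an equivalence relation on $D_v$. By Lemma 6, it suffices to verify (R1)–(R3) for this relation. We will use that $\mathrm{view}_0(v)=\mathrm{view}_a(v)$ with $a\neq0$ forces $v\notin T$.

*(R1).* Agent $i_h$ has the same history at points $h-1$ and $h$, so the truncations agree. For $h=1$ the exception does not apply, since $i_1$ is correct at $(r,t)$.

*(R2) for a local link $u\to v$.* We have $\lambda(u)\le\lambda(v)$, and $v\notin T$ implies $u\notin T$. So equal views at $v$ truncate to equal views at $u$.

*(R2) for a bound link $u=(l,p)\to v=(j,p+d)$.* Here the model is synchronous. Let $a,b\in D_u\cap D_v$ be distinct and have equal views at $v$. By symmetry, assume $a\ne0$.

Both $l$ and $j$ are correct at $(r^a,t)$. By (S1) and (S2), the history $r^a_j(p+d)$ records a receipt of $s:=r^a_l(p)$ from $l$. Hence so does $r^b_j(p+d)$. The node $v$ is correct in $r^b$, so $l$ really sent $s$ in some round $p'<t$ of $r^b$.

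This send followed the protocol. For $b\ne0$, this is because $l\notin F_b$. For $b=0$, overtness gives $(l,p')\notin T$. In both cases $(l,p')$ is correct in $r^b$ and $s=r^b_l(p')$. Counting entries gives $p'=p$. Therefore $\mathrm{view}_b(u)=s=\mathrm{view}_a(u)$.

*(R3).* Let $u=(l,p)\to v=(j,m)$ be a message link, arising from a message with content $\mu$. Let $a\in D_u\cap D_v$ satisfy $a\ne0$ and $\mathrm{view}_0(v)=\mathrm{view}_a(v)$.

Then $r_j(m)$ is an initial part of $r^a_j(t_a)$, and it records a receipt of $\mu$ from $l$. Since $j$ and $l$ are correct at $(r^a,t_a)$, agent $l$ sent $\mu$ in $r^a$ according to the protocol. So $\mu$ is a history and an initial part of $r^a_l(t_a)$.

By overtness, $u\notin T$. Hence $\mu=r_l(p)$, which has $\lambda(u)$ entries. Therefore $\mathrm{view}_a(u)=\mu=\mathrm{view}_0(u)$.

This proves (2). In particular, no $\{0,a\}$-tree is rooted in $T$.

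Finally, suppose a $\{0,k\}$-tree is rooted at $(j,m)\in W$. By (2), the history $r_j(m)$, which records $o$, is an initial part of $r^k_j(t_k)$. Since $j\notin F_k$, the event $o$ occurred correctly in $r^k$ before $t_k$. This contradicts the choice of the chain. ∎

At overt points of a pliable full-information system, nested hope is thus *equivalent* to the presence of a branching multipede. We next show that such points exhibit every pattern.

Given $n$, $f$, and the timing model, the *canonical system* is the following full-information system. Every agent can witness $o$, the set $P_\epsilon(m)$ consists of all finite $m$-coherent sets, and all runs with legal prefixes are admitted. Any legal sequence can be extended by activating all agents and delivering all messages, so this is a system. It is pliable.

**Theorem 12 (Optimality).** *Fix $n$, $f$, and a timing model with its bounds. Let $\Pi$ be the pattern of a point of any system with these parameters. Then $\Pi$ contains a branching multipede for $\sigma$ iff $H_\sigma\mathit{occ}(o)$ holds at some point with pattern $\Pi$ of some pliable system with the same parameters.*

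*Proof.* One direction is Theorem 9. For the other, Theorem 11 shows that it suffices to realize $\Pi=(L,W,T)$ at an overt point of the canonical system. Define round $m<t$ as follows.

- If $(j,m)\notin T$, activate $j$.
- If $(j,m)\in T$, do not activate $j$. Give it $\mathit{fail}(j)$ and a byzantine send of $\bot$ to every agent.
- For each link $(l,p)\to(j,m+1)$ of $L$, deliver the message sent by $l$ to $j$ in round $p$.
- Let $o$ occur to $j$ iff $(j,m+1)\in W$.

These sets are coherent, at most $f$ agents have tainted nodes, and all receipts are matched. Condition (S1) holds by the first clause. Condition (S2) holds because $L$ contains all bound links. The resulting point is overt and has pattern $\Pi$. ∎

We give two examples. Both concern fault-free runs of the canonical lock-step system in which $o$ occurs only in round $0$.

*One exchange needs $kf+1$ witnesses.* Let $t=2$. Suppose that consecutive members of $\sigma$ differ and that no member is a witness. At time $2$, the nontrivial classes are then the pairs $\{h-1,h\}$. At a witness node $w$, the relation $\approx_w$ is generated by those pairs that lie in $D_w$. So $0\approx_w k$ iff the witness is outside $F_1\cup\dots\cup F_k$. Hence nested hope holds iff there are at least $kf+1$ witnesses. By Theorem 9, no protocol in a pliable system manages with fewer. For $k=1$ this is the usual requirement of $f+1$ confirmations.

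*A second exchange can give every depth.* Let $t=3$, $f=1$, and $n\ge4$, and suppose there are two witnesses. Given any $\sigma$ and any fault sequence, choose a witness $j\notin F_k$. Let $a<b$ be consecutive elements of $D_{(j,1)}$. Then $F_c=\{j\}$ for $a<c<b$, so some agent $l$ lies outside $F_a\cup\dots\cup F_b$. Forks at $(l,2)$ combine the feet $a+1,\dots,b$ into an $\{a,b\}$-tree. A step moves its root to $(j,1)$, and forks there combine these trees into a $\{0,k\}$-tree. Thus two witnesses suffice for all $\sigma$. This is the communication pattern of the classical agreement algorithm for one fault [13].

## 6 Cones, Chains, and Centipedes

For a set $U$ of nodes, a node $v$, and $Z\subseteq\mathcal A$, write
$$U\Rightarrow_Z v$$
if, for every $F\subseteq\mathcal A\setminus Z$ with $|F|\le f$, some path from $U$ to $v$ avoids $F$.

### Depth one

For $k=1$, the only label is $\{0,1\}$. There are no forks, and a tree is a path to $(i_1,t)$ that avoids $F_1$. Theorems 9 and 11 give the following.

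**Corollary 13.** *In a pliable system of either timing model, $H_i\mathit{occ}(o)$ at $(r,t)$ implies $W\cup T\Rightarrow_{\{i\}}(i,t)$. The converse holds at overt points of full-information systems.*

If $i$ is correct, we may take $F$ to be the set of agents faulty at $(r,t)$. This yields a path from a witness node through correct agents only, which is the synchronous counterpart of the reliable causal cone.

The hypotheses of [7] do not imply pliability. For example, they allow an environment that activates $j$ only together with $o$, so that a message reveals an event of the round in which it is sent. To cover these environments, we place occurrences at the start of their round, as [7] does:
$$W^-:=\{(j,m)\mid(j,m+1)\in W\}.$$

**Theorem 14.** *Consider an asynchronous system in which all agents are gullible, correctable, and delayable, and let $o$ be any event. If $H_i\mathit{occ}(o)$ holds at $(r,t)$, then $W^-\cup T\Rightarrow_{\{i\}}(i,t)$.*

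*Proof.* We adapt the construction of [7, Lemma 10] to an arbitrary set of faulty agents. Let $F\subseteq\mathcal A\setminus\{i\}$ with $|F|\le f$, and let $C$ be the set of nodes having a path to $(i,t)$ that avoids $F$. Suppose $C$ is disjoint from $W^-\cup T$. In particular, $i$ is correct at $(r,t)$.

We build $r'$ from the initial state of $r$. In round $m<t$, modify the set chosen from $P_\epsilon(m)$ in $r$ as follows.

1. Delete all fault events, using correctability.
2. Delete all events of each $j\notin F$ with $(j,m)\notin C$, using delayability.
3. Replace the events of each $j\in F$ by $\mathit{fail}(j)$ and byzantine sends of all messages that $j$ sent in round $m$ of $r$, using gullibility.

Agents with $(j,m)\in C$ choose the same actions as in $r$. The others are not activated.

Only agents of $F$ become faulty, so the first filter deletes nothing. For $(j,m)\in C$, the same events of $j$ reach the second filter in both runs, since $(j,m)\notin T$.

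We show by induction that $r'_j(m)=r_j(m)$ for all $(j,m)\in C$. Assume this up to time $m<t$. Then the choices of actions through round $m$ are permitted. The messages sent in rounds $\le m$ of $r'$ are exactly those sent in these rounds of $r$ by agents of $F$ or from nodes of $C$. Hence every correct event in round $m$ of $r'$ also occurs in round $m$ of $r$.

Now let $(j,m+1)\in C$, so that $(j,m)\in C$. Every message that $j$ receives in round $m$ of $r$ comes from an agent of $F$ or from a node of $C$. It is therefore also received in $r'$. So $j$ has the same events and actions in this round of both runs, which completes the induction.

Extend the prefix to a run of the system. At time $t$, agent $i$ is correct and has history $r_i(t)$. Correct events occur to $j$ in a round $m<t$ only if $(j,m)\in C$, and they also occur in $r$. Since $C\cap W^-=\varnothing$, none of them is $o$. Thus $H_i\mathit{occ}(o)$ fails at $(r,t)$. ∎

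To compare this with [7], let $i$ be correct, and let $\mathit{Byz}$ be the set of agents having a tainted node with a path to $(i,t)$. The conclusion of [7, Thm. 15] is that, for every $F\supseteq\mathit{Byz}$ with $|F|=f$ and $i\notin F$, some path from an occurrence of $o$ to $(i,t)$ avoids $F$. Theorem 14 implies this, because a path to $(i,t)$ that avoids $\mathit{Byz}$ contains no tainted node. Taking $F=\mathit{Byz}$ gives the reliable path of [7, Thm. 13].

Theorem 14 also covers sets $F$ that do not contain $\mathit{Byz}$, and for $f\ge2$ this makes it strictly stronger. Let $f$ faulty agents send only to a correct agent $x$, which receives their messages and then reports to $i$. Let $f-1$ further correct agents witness $o$ and report directly to $i$. Both conditions of [7] hold. But $x$ and the witnesses form a cut of size $f$, so hope is impossible under every protocol.

### No delay bounds

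Define $Y_{k+1}:=W$ and, for $h=k,\dots,1$,
$$Y_h:=\{v\mid v\text{ is a node of }i_h\text{ and }Y_{h+1}\cup T\Rightarrow_{Z_h}v\}.$$

**Theorem 15.** *Let $\delta\equiv\infty$, as in the asynchronous model. A pattern contains a branching multipede for $\sigma$ iff $(i_1,t)\in Y_1$. For fixed $f$, this can be tested in polynomial time.*

*If $T=\varnothing$, the condition says that there are nodes $\theta_h$ of $i_h$, with $\theta_1=(i_1,t)$, such that*
$$W\Rightarrow_{Z_k}\theta_k\qquad\text{and}\qquad\{\theta_{h+1}\}\Rightarrow_{Z_h}\theta_h\quad(1\le h<k).$$

*Proof.* Fix a fault sequence. Let $C_0$ be the set of all nodes, and let $N_1=\{(i_1,t)\}$. Recursively, let $C_h$ be the set of nodes with a path to $N_h$ that avoids $F_h$, and let $N_{h+1}$ be the set of nodes of $i_{h+1}$ in $C_h$. We claim that
$$0\approx_v h\quad\Longleftrightarrow\quad v\in C_h.\tag{3}$$

By (R1) and (R2), $h-1\approx_v h$ at every node $v$ of $i_h$. By induction on $h$, it follows that $0\approx_v h$ on $N_h$. By (R2) and (R3), the same holds on $C_h$.

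For the converse, observe that $C_{h-1}$ and $C_h$ contain the same nodes of $i_h$. For $h=1$, both contain all of them. For $h>1$, the set $N_h$ is an initial segment of the nodes of $i_h$. It lies in $C_h$, and no later node of $i_h$ has a path to it.

Let $\equiv_v$ be the equivalence on $D_v$ generated by the pairs $(0,h)$ with $v\in C_h$ and the pairs $(h-1,h)$ with $v$ a node of $i_h$. By the observation, the class of $0$ is $\{h\mid v\in C_h\}$, which gives (R3). Property (R1) is immediate. Property (R2) holds because every guaranteed link $u\to v$ is local, so each generator at $v$ is a generator at $u$. Lemma 6 now gives (3).

Thus the fault sequence has a certificate iff $C_k$ meets $W$ or some $C_h$ with $h\ge1$ meets $T$.

Call a node $v$ of $i_h$ *$h$-good* if the following holds for all permitted $F_h,\dots,F_k$: when the recursion is started from $N_h=\{v\}$, either $C_k$ meets $W$ or some $C_g$ with $g\ge h$ meets $T$. We show by downward induction that the $h$-good nodes form $Y_h$. For $h=k$ this is the definition of $Y_k$.

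Let $h<k$, and fix $F_h$ such that $C_h\cap T=\varnothing$. If $N_{h+1}$ is empty, then all later sets are empty and $C_h$ misses $Y_{h+1}$. Otherwise, the later sets $C_g$ are those obtained by starting from the last node $v'$ of $N_{h+1}$. The restrictions on later fault sets do not depend on $F_h$. By induction, all their choices succeed iff $v'\in Y_{h+1}$. Since $Y_{h+1}$ is closed under passing to later nodes of $i_{h+1}$, this holds iff $C_h$ meets $Y_{h+1}$.

So $v$ is $h$-good iff $C_h$ meets $Y_{h+1}\cup T$ for every permitted $F_h$, that is, iff $v\in Y_h$. The case $h=1$ is the first assertion. Each membership in $Y_h$ can be decided by at most $(n+1)^f$ reachability tests.

Finally, let $T=\varnothing$. If $(i_1,t)\in Y_1$, then every $Y_h$ is nonempty. For $h\ge2$, take $\theta_h$ to be its earliest node. Any path from $Y_h$ extends backward to $\theta_h$ along local links, which gives the required chain. Conversely, any such chain has $\theta_h\in Y_h$ by downward induction. ∎

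In fault-free runs, each segment of the Chandy–Misra chain is thus replaced by a connection that no $f$ other agents can cut.

### No faults

Write $u\rightsquigarrow v$ if there is a path from $u$ to $v$, and $u\dashrightarrow v$ if there is a path of guaranteed links. An *$h$-centipede from $v$* is a sequence $v\rightsquigarrow\theta_h\rightsquigarrow\dots\rightsquigarrow\theta_1$ with $\theta_g\dashrightarrow(i_g,t)$ for all $g\le h$. Up to indexing, this is the structure of [1].

**Proposition 16.** *For $f=0$, a pattern contains a branching multipede for $\sigma$ iff there is a $k$-centipede from a witness node.*

*Proof.* Here $T$ and all $F_a$ are empty. Given a centipede, its guaranteed paths yield $h-1\approx_{\theta_h}h$. By induction, $0\approx_{\theta_h}h$. Hence $0\approx_w k$ at the witness node $w$.

Conversely, let $c(v)$ be the largest $h\in\{0,\dots,k\}$ for which there is an $h$-centipede from $v$. Let $\equiv_v$ be generated by the pairs $(h-1,h)$ such that $h\le c(v)$ or $v\dashrightarrow(i_h,t)$.

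The class of $0$ is $\{0,\dots,c(v)\}$, because $v\dashrightarrow(i_{c(v)+1},t)$ would give a longer centipede with $\theta_{c(v)+1}=v$. Since $c(u)\ge c(v)$ for every link $u\to v$, this family satisfies (R1)–(R3). By Lemma 6, $0\approx_w k$ implies $c(w)=k$. ∎

### Faults and delay bounds together

By Lemma 6, branching multipedes can be detected in polynomial time if $f=0$ or if both $f$ and $k$ are fixed. Theorem 15 covers fixed $f$ without delay bounds. Unless P = NP, that theorem has no efficient synchronous counterpart.

**Theorem 17.** *Given $f$, $\delta$, $\sigma$, and an explicitly listed pattern, deciding whether the pattern contains a branching multipede for $\sigma$ is coNP-complete. Hardness holds for $f=1$, $t=3$, bounds in $\{1,\infty\}$, and patterns of fault-free points of the canonical synchronous system.*

*Proof.* By Lemma 6, one can check in polynomial time that a given fault sequence has no certificate. So the problem is in coNP.

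For hardness, take a CNF formula in variables $x_1,\dots,x_q$ in which no clause contains complementary literals. Put $k=2q$. The agents are distinct observers $i_1,\dots,i_k$, two *relays* $\ell',\ell''$ for each literal $\ell$, and $k+1$ *witnesses* for each clause. The following channels have bound $1$, and all others have bound $\infty$:

- from each relay of $x_p$ or $\neg x_p$ to $i_{2p}$;
- from each witness of a clause to both relays of each literal of that clause;
- from each witness of a clause to each $i_h$, except when $h=2p$ and the variable $x_p$ occurs in that clause.

Let $t=3$ and $T=\varnothing$. Let $L$ consist of the guaranteed links, and let $W$ consist of the nodes of the witnesses at time $1$. The construction in the proof of Theorem 12 realizes this triple at a fault-free point of the canonical system.

Fix a fault sequence for $f=1$. At each node of $i_h$, the only nontrivial class is $\{h-1,h\}$. A relay for the variable $x_p$ has no nontrivial class at time $3$. At time $2$, its only possible nontrivial class is $\{2p-1,2p\}$, which is present iff the relay is outside $F_{2p-1}\cup F_{2p}$.

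Consequently, at a witness node $(j,1)$, the relation is generated by pairs of consecutive indices. It relates $0$ to $k$ iff all $k$ such pairs are generators. Since $|F_{2p-1}\cup F_{2p}|\le2$, this happens iff both of the following hold:

- $j\notin F_1\cup\dots\cup F_k$;
- no literal of the clause of $j$ is *selected*, where a literal $\ell$ on $x_p$ is selected if $F_{2p-1}\cup F_{2p}=\{\ell',\ell''\}$.

Suppose the formula is satisfiable. For each $p$, let $\ell$ be the literal on $x_p$ that is true in a fixed satisfying assignment, and put $F_{2p-1}=\{\ell'\}$ and $F_{2p}=\{\ell''\}$. Every clause has a selected literal, so this fault sequence has no certificate.

Conversely, suppose some fault sequence has no certificate. Each clause has a witness outside $F_1\cup\dots\cup F_k$, and therefore a selected literal. At most one literal of each variable is selected, so the formula is satisfiable.

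Hence the pattern contains a branching multipede iff the formula is unsatisfiable. ∎

## 7 Conclusions

We have determined the strongest condition on the pattern of a run that nested hope implies in all pliable byzantine systems, for asynchronous agents and for synchronous agents with arbitrary delay bounds. The branching multipede specializes to a cut condition at depth one, to a chain of such conditions without delay bounds, and to the centipede without faults.

Sufficiency was proved for the full-information protocol at overt points. For other protocols, or when faulty agents send well-formed histories, we claim only necessity. An exact criterion there must take the contents of messages into account. Another open direction is authenticated communication, where faulty agents cannot forge everything that Lemma 7 asks of them.
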